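\documentclass[runningheads,envcountsame,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\outputs}{\mathsf{outputs}}
\newcommand{\exit}{\mathsf{exit}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Long End Game: Sorting and Halving with $k$-ary Comparators Take Depth $(3-\eps)\log_k n-O_\eps(1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Long End Game}
\institute{}
\maketitle

\begin{abstract}
This paper bounds the amount of disorder that the last layers of a sorting network can repair. A cube is a set of binary sequences in which some channels are fixed and the others take all possible values. We prove that, for all $\eps>0$ and $k\geq2$, $d$ layers of comparators with at most $k$ inputs cannot sort a cube of dimension above $k^{(1/3+\eps)d+O_\eps(1)}$. Sorting $n$ values therefore takes depth at least $(3-\eps)\log_k n-O_\eps(1)$, where the previous bound for general $k$ was about $2\log_k n$. We obtain the same bound for separating the smaller half of the values from the larger half, and an analogous one for approximate halvers. For $k=2$ the known bound of about $3.27\log_2 n$ for sorting remains stronger, but the bounds for halving appear to be new in this case too.
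\end{abstract}

\section{Introduction}

Codish, Cruz-Filipe and Schneider-Kamp~\cite{endgame} found that a sorting network has little freedom near its end. By changing an input one bit at a time, they showed that the non-redundant comparators of the last layer join adjacent channels, and that those of the layer before join adjacent blocks. These restrictions went on to play a part in determining the optimal depth for $17$ channels~\cite{backagain}.

Here we take up the quantitative question behind their work: how much disorder can be left for the last $d$ layers? We allow each comparator to sort up to $k$ channels, and call $k$ the \emph{arity}. For $k=2$, Yao~\cite{yao} used selection networks to prove that sorting $n$ values takes depth about $2.41\log_2n$, and Kahale et al.~\cite{kahale} raised this to about $3.27\log_2n$. For general $k$, Dobrokhotova-Maikova, Kozachinskiy and Podolskii~\cite{dkp} proved the bound $2\log_kn-O(1)$, and found the optimal arity for depths up to $4$ (for depth $4$, up to a constant factor). As far as we know, no better published bound holds for general $k$; see also~\cite{dkp2}. In the other direction, Chv\'atal's version~\cite{chvatal} of the AKS network~\cite{aks} has depth at most $(48+o(1))\log_kn+115$ as $k\to\infty$.

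We measure disorder by the number of channels that can take all combinations of $0$s and $1$s while the others stay fixed. We show that in the long run a layer divides this number by at most about $k^{1/3}$. It follows that for each $\eps>0$ there is a constant $c'$ such that every sorting network of arity $k\geq2$ on $n$ channels has depth
\[ d\geq(3-\eps)\log_kn-c' . \]
Thus the arity needed at depth $d$ is at least $n^{(3-o(1))/d}$ as $d\to\infty$, instead of $n^{(2-o(1))/d}$. The argument also keeps track of the number of $1$s, so it applies to halvers, the building blocks of the AKS network. A halver that misplaces a fraction $\alpha\geq1/n$ of the values needs depth $(3-\eps)\log_k(1/\alpha)-c'$. Even for exact halving with $k=2$, we know of no earlier constant above Yao's.

Following the effect of one changed bit is the method of~\cite{endgame,dkp}, and keeping a large set of values uncompared is the method of Plaxton and Suel~\cite{ps}. What is new is the way our adversary fixes the other values. It forecasts where each value is heading, and gives values with a common destination a common random bias. A fixed-point theorem makes the forecast accurate for the process that it drives. The analysis uses a size-biased path, as in the theory of branching processes~\cite{lpp}, and selects a good time scale in a way reminiscent of Tao's entropy decrement argument~\cite{tao}. It leads to Theorem~\ref{thm:main}, our main result.

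\section{Preliminaries on Comparator Networks}

A \emph{layer} of arity $k$ is a partition of the channels $1,\ldots,n$ into sets of size at most $k$, called \emph{comparators}. Each comparator rearranges the values on its channels in ascending order. A \emph{network} $C$ of depth $d$ is a sequence of $d$ layers, and $C;C'$ denotes concatenation. We write $C(x)$ for the output on input $x\in\{0,1\}^n$, and $\outputs(C)=C(\{0,1\}^n)$. By the zero-one principle~\cite{knuth}, $C$ is a \emph{sorting network} exactly when all these outputs are sorted. The number of $1$s in $x$ is $|x|$.

\begin{definition}
Let $y\in\{0,1\}^n$ be zero on a set $S$ of channels. The \emph{cube} with base $y$ and free channels $S$ consists of all sequences that agree with $y$ outside $S$. Its \emph{dimension} is $|S|$ and its \emph{centre} is $|y|+|S|/2$.
\end{definition}

\begin{example}
The network with first layer $\{1,2\},\{3,4\}$ and second layer $\{1,3\},\{2,4\}$ maps $(a,1,0,b)$ to $(0,b,a,1)$. Its outputs contain a cube of dimension $2$ and centre $2$.
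\end{example}

To \emph{raise} a channel is to change its value from $0$ to $1$. Raising any input of a comparator raises the last of its outputs that carries a $0$, and changes nothing else. Hence raising a channel $v$ of an input $x$ raises exactly one channel after each layer. These channels form the \emph{route} of $v$, and the last of them is $\exit_x(v)$. The first part of the next lemma is a form of the access stability of~\cite{dkp}.

\begin{lemma}\label{lem:routes}
Consider a network with $\tau$ layers and an input $x$.
\begin{enumerate}
\item[(i)] If some zeros of $x$ have distinct exits, then raising any subset of them raises exactly the exits of that subset.
\item[(ii)] Let $x'$ be obtained from $x$ by raising $v$. There is a set $Z$ of at most $\tau+1$ channels, containing $\exit_x(v)$, such that for every zero $v'$ of $x'$ the channels $\exit_x(v')$ and $\exit_{x'}(v')$ are either equal or both in $Z$.
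\end{enumerate}
\end{lemma}
\begin{proof}
Two routes that enter the same comparator coincide from there on. If two routes share no comparator, then raising one does not affect the other. This gives (i). In (ii), the exit of $v'$ can change only if its route under $x$ meets that of $v$, and then $\exit_x(v')=\exit_x(v)$. Suppose they first meet in layer $i$. Under $x'$ the route of $v'$ still enters that comparator, and its continuation depends only on $i$. This accounts for at most $\tau$ further channels.\qed
\end{proof}

The case of two layers is easy, and already gives the rate $k^{1/2}$ per layer that corresponds to the bound in~\cite{dkp}.

\begin{lemma}\label{lem:two}
If $C$ has arity $k$, depth $2$ and $n$ channels, then $\outputs(C)$ contains a cube of dimension $\lceil n/k\rceil$.
\end{lemma}
\begin{proof}
View each channel as an edge between its comparators in the two layers. This bipartite multigraph has $n$ edges and degrees at most $k$, so by K\H{o}nig's edge-colouring theorem it has a matching of size $\lceil n/k\rceil$. Choose an input for which every matched channel is the last zero output of its first-layer comparator. Zero inputs of these comparators have distinct exits, and Lemma~\ref{lem:routes}(i) applies.\qed
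\end{proof}

\section{An Adversary with a Forecast}\label{sec:adv}

In this section we define a random process that maintains a cube while passing through a network. Fix $0<\eps\leq1/2$, and put
\[ \gamma=\eps/4,\qquad b=\lceil26/\gamma^2\rceil,\qquad A=\lceil5/\gamma^3\rceil,\qquad D=b^{A+1}. \]
Let $C$ be a network of arity $k$ made of $D$ \emph{stages} of $\tau$ layers each, and let $X$ be a cube of inputs of even dimension $m\geq2$. Put
\[ K=k^\tau,\qquad L=\log_2K\geq\tau,\qquad\delta=L^{-D-4},\qquad\theta=\delta/4 . \]
We assume that $K$ is large in terms of $\eps$. All $O$ and $o$ terms refer to $K\to\infty$ and depend on $\eps$ only. Logarithms without a base are to base $K$.

A \emph{wire} at time $t\in\{0,\ldots,D\}$ is a channel after $t$ stages. It \emph{feeds} a wire at time $t+1$ if a chain of comparators through the next stage connects the two. Each wire feeds at most $K$ wires and is fed by at most $K$. A \emph{segment} is a sequence of wires, each feeding the next, and its last wire is \emph{reachable} from its first. A \emph{path} of length $t$ is a segment from time $0$ to time $t$.

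A \emph{window} of level $j\in\{0,\ldots,A+1\}$ is an interval $J=[s,s+b^j]\subseteq[0,D]$ with $b^j$ dividing $s$. Its length is $|J|=b^j$. If $j>0$, it splits into $b$ \emph{children} of level $j-1$. Windows of level $A$ are called \emph{epochs}.

\subsection{The Process}

The state at time $t$ is a sequence $y_t\in\{0,1\}^n$ together with a set $\Pi_t$ of \emph{live} paths of length $t$. Let $N_t(w)$ be the number of live paths ending in $w$, and call $w$ \emph{live} if $N_t(w)>0$. Initially $y_0$ is the base of $X$, and $\Pi_0$ consists of its free channels. The step from time $s$ to time $s+1$ uses numbers $\beta\in[0.1,0.9]$ and $H_v$ that we specify below, and the function $\psi(z)=\max(-1,\min(1,z))$.
\begin{enumerate}
\item Each live wire $v$ is \emph{held} with probability $1/4$, and then keeps the value $0$. Otherwise it is \emph{spent}, and is raised with probability $\varphi_v=\beta+\psi(\delta H_v)/10$. This turns $y_s$ into a sequence $x$.
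\item The next stage is applied to $x$, giving $y_{s+1}$.
\item Each wire at time $s+1$ is \emph{open} with probability $\delta$. If $v$ is held and its exit $\exit_x(v)$ from this stage is open, then all live paths ending in $v$ \emph{survive} and are extended by that exit. These paths form $\Pi_{s+1}$.
\end{enumerate}
By Lemma~\ref{lem:routes}(i) and induction, $y_t$ and the live wires at time $t$ define a cube $X_t$ inside the image of $X$ under $t$ stages. There are never more than $m$ live paths.

When an epoch starts, at time $\sigma$, we choose $\beta$ and a \emph{forecast} $\kappa$ as functions of the state, and keep them throughout the epoch. A forecast gives, for each live wire $v$ at time $\sigma$, a probability distribution $\kappa_v$ on the segments from $v$ to the end of the epoch. We require $\kappa_v$ to be pointwise at least half the uniform distribution. If a path $\pi$ passes through $v$ and ends during the epoch, then $\kappa(\pi)$ denotes the $\kappa_v$-probability of the segments that agree with $\pi$.

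Let $J=[s,t]$ be a window in the epoch, $v$ a live wire at time $s$, and $w$ a wire at time $t$. The forecast probability of going from $v$ to $w$ is
\[ a_J(v,w)=\frac1{N_s(v)}\sum_{\pi}\sum_{\pi'}\frac{\kappa(\pi')}{\kappa(\pi)}, \]
where $\pi$ ranges over the live paths ending in $v$, and $\pi'$ over the extensions of $\pi$ ending in $w$. These numbers sum to $1$ over $w$. They are at least $K^{-D}$ if $w$ is reachable from $v$, and $0$ otherwise.

The \emph{class} of $v$ is $i(v)=\lfloor\log_2N_s(v)\rfloor\leq DL$. With independent standard Gaussian variables $G(J,i,p,w)$, we set
\[ H_v=\sum_{J}\ \sum_{p=0}^{\lceil DL\rceil}\ \sum_w\min\{a_J(v,w),2^{-p}\}^{1/2}\,G(J,i(v),p,w), \]
where $J$ ranges over the windows in the epoch that start at $s$. Given the past, $H_v$ has mean $0$ and variance $O(L)$.

We realize all random choices by independent variables attached to wires. Each wire $w$ has a coin for being held, a uniform number to compare with $\varphi_w$, a coin for being open, and the Gaussians $G(\cdot,\cdot,\cdot,w)$. We write $\PP$ and $\EE$ for probability and expectation, and $\FF_s$ for the randomness of the first $s$ steps. This includes the Gaussians of the windows that start before $s$.

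\begin{lemma}\label{lem:local}
Let $J=[s,t]$ be an epoch, or a window of lower level that is not a first child. Join two wires with times in $J$ if one is reachable from the other. In this graph, a ball of radius $6$ has at most $K^{7|J|}$ wires. Given $\FF_s$, the value of a wire $w$ at time $t$ and the set of live paths ending in it depend only on variables attached within distance $2$ of $w$.
\end{lemma}
\begin{proof}
Degrees are at most $4K^{|J|}$, which gives the first claim. The forecast and $\beta$ are determined by $\FF_s$, and every window whose Gaussians are used during $J$ lies inside $J$. The value of a wire, and whether it is the exit of a given wire, depend only on the wires feeding it. So the state at $w$ depends only on the choices made at wires $v$ from which $w$ is reachable. The Gaussians in $H_v$ are attached to wires reachable from $v$.\qed
\end{proof}

\subsection{The Tagged Path}

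Choose a free channel of $X$ uniformly at random, and condition on its path surviving until time $D$. Call the resulting probability measure $\QQ$. Let $P_t$ be this \emph{tagged} path up to time $t$, and $W_t$ its last wire. Whatever the past and the Gaussians are, a live path survives a step with probability exactly $\theta$. Hence, for any $\FF_t$-measurable numbers $f(\pi)\geq0$,
\begin{equation}\label{eq:spine}
\EE_\QQ f(P_t)=\frac1{m\theta^t}\,\EE\sum_{\pi\in\Pi_t}f(\pi).
\end{equation}
For $s\leq t$, a path $\pi$ of length $t$ and a wire $w$ at time $t$, define
\[ q_s(\pi)=\theta^{s-t}\,\PP(\pi\in\Pi_t\mid\FF_s),\qquad \mu_s(w)=\theta^{s-t}\,\EE(N_t(w)\mid\FF_s). \]
Equation~\eqref{eq:spine} gives the following description of $\QQ$. Given $\FF_s$, the path $P_s$ is uniform on $\Pi_s$, and $W_t=w$ has probability $\mu_s(w)/|\Pi_s|$. Given $\FF_s$ and $P_s$, the extension $P_t$ has distribution $q_s$. The distribution of the added segment depends on $P_s$ only through $W_s$, because live paths that end in the same wire have the same fate.

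We can now say how the forecast is chosen.

\begin{lemma}\label{lem:fix}
For every state with a live wire at the start of an epoch $[\sigma,\sigma']$, there are $\kappa$ and $\beta$ such that: (i)~$\kappa(\pi)\geq q_\sigma(\pi)/2$ for every extension $\pi$ of a live path to time $\sigma'$; and (ii)~the expected centre of $X_{\sigma'}$ equals the centre of $X_\sigma$.
\end{lemma}
\begin{proof}
The pairs $(\kappa,\beta)$ form a compact convex set. There are finitely many possible sequences of states during the epoch. The probability of each is a Gaussian average of a polynomial in the $\varphi_v$, so it is continuous in $(\kappa,\beta)$.

Replace each $\kappa_v$ by the average of the uniform distribution and the distribution that $q_\sigma$ induces on the segments from $v$. Replace $\beta$ by the point of $[0.1,0.9]$ nearest to $\beta-\xi$, where $\xi$ is the expected change of the centre. By Brouwer's theorem this map has a fixed point, and a fixed point satisfies (i).

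Let $X_\sigma$ have dimension $M$. The centre changes by the number of wires raised in part~1 of the steps, plus half the dimension of $X_{\sigma'}$, minus $M/2$. If $\beta=0.9$, the first step alone raises at least $0.6M$ wires in expectation, so $\xi>0$. Each step multiplies the expected dimension by at most $\theta$, so if $\beta=0.1$, then $\xi\leq0.15M/(1-\theta)+\theta M/2-M/2<0$. Thus a fixed point has $0.1<\beta<0.9$, and therefore $\xi=0$.\qed
\end{proof}

From now on, the process makes such a choice in every epoch.

\section{The Growth of a Cluster}

The live paths ending in $W_t$ form the \emph{cluster} of the tagged path. If clusters stay small, then many wires stay live. Put $u_t=\log N_t(W_t)$, and for an interval $J=[s,t]$ define
\[ u(J)=u_t-u_s,\qquad h(J)=-\log q_s(P_t),\qquad g(J)=\log\frac{N_t(W_t)}{\mu_s(W_t)} . \]
Here $u$ is the growth of the cluster, and $h$ measures how unpredictable the tagged path is. The quantity $g$ is large when many paths arrive together at a wire that was unlikely to receive them.

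The plan is as follows. The Gaussians force $h\geq2(u-g)$, and $g$ is negligible at some level, so that $h\geq2u$ approximately. At most $K^D$ paths end in a wire, and they have to account both for the cluster and for the unpredictability. This gives roughly $u+2u\leq D$.

We write $U\lesssim V$ if $U\leq V+o(1)$ with $\QQ$-probability $1-o(1)$. By Markov's inequality, this holds whenever $\EE_\QQ K^{U-V}\leq1$.

\begin{lemma}\label{lem:basic}
For every interval $J$ we have $0\leq u(J)\lesssim|J|$ and $0\leq h(J)\lesssim|J|$. If $s\leq r\leq t$, then $h([s,r])+h([r,t])\lesssim h([s,t])$.
\end{lemma}
\begin{proof}
Let $J=[s,t]$. A cluster survives as a whole, so $u(J)\geq0$. Given $\FF_t$ and $W_t$, each wire $v$ at time $s$ whose paths arrived at $W_t$ equals $W_s$ with probability $N_s(v)/N_t(W_t)$. There are at most $K^{|J|}$ such wires, so $\EE_\QQ K^{u(J)}\leq K^{|J|}$. Likewise $\EE_\QQ K^{h(J)}\leq K^{|J|}$, since $P_s$ has at most $K^{|J|}$ extensions. Finally, given $\FF_r$ and $P_r$, the function $q_s(\cdot)/q_s(P_r)$ is a probability distribution on the extensions of $P_r$, while $P_t$ has distribution $q_r$. So $q_s(P_t)/(q_s(P_r)q_r(P_t))$ has mean at most $1$.\qed
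\end{proof}

\subsection{Spreading the Paths}

\begin{lemma}\label{lem:tilt}
Let $I$ be an epoch and $j\leq A$. Summing over the windows $J\subseteq I$ of level $j$,
\[ 2\sum_J\max\{0,u(J)-g(J)\}\lesssim h(I). \]
\end{lemma}
\begin{proof}
Fix one window $J=[s,t]$, write $a=a_J$, and condition on $\FF_s$. For a live wire $v$ at time $s$, let $q(v,w)$ be the $\QQ$-probability of $W_t=w$ given $W_s=v$.

\emph{Step 1: a changed bit travels like the tagged path.}
We run the process three times from time $s$, with the same random variables. In runs $0$ and $1$, we force $v$ to be spent, with value $0$ and $1$ respectively; we then regard it as no longer live. In run $*$ we force the paths at $v$ to survive, by treating each wire $v=v_s,v_{s+1},\ldots,v_t$ that they reach as open and held. Each coin that we override is independent of the choices that select it, and later survival has constant probability. So this forcing is the same as conditioning on survival, and $v_t$ has distribution $q(v,\cdot)$.

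Let $\Delta_v(w)$ be the value of $y_t(w)$ in run $1$ minus its value in run $0$. Put $\tilde q(v,w)=\EE\big(\Delta_v(w)\,\mathbf 1_{|H_v|<1/\delta}\big)$. We claim that
\begin{equation}\label{eq:couple}
\sum_w|\tilde q(v,w)-q(v,w)|=O(L^{-3}).
\end{equation}

Say that the runs \emph{agree} at time $r$ if they have the same values and live paths at all wires other than $v_r$, while in runs $0$ and $1$ the wire $v_r$ is not live and has value $0$ and $1$ respectively. They agree at time $s$. If they agree at time $r$, then the next stage receives the same sequence $x$ in runs $0$ and $*$, and $x$ with $v_r$ raised in run $1$. Take the set $Z$ of Lemma~\ref{lem:routes}(ii). If the coins open no wire of $Z$, the runs agree at time $r+1$. Since $Z$ is independent of these coins, the runs fail to agree at time $t$ with probability at most $D(\tau+1)\delta$. When they do agree, $\Delta_v$ is the indicator of $v_t$. Also, $|H_v|\geq1/\delta$ has probability $O(L\delta^2)$ by Chebyshev's inequality.

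It remains to bound $\Delta_v$ in the exceptional cases. Call a wire \emph{affected} if its value or its set of live paths differs between runs $0$ and $1$. Unaffected wires make the same choices in both runs. After the choices of a step, we can pass from one run to the other by treating one affected wire at a time: remove its paths, change its value if needed, and insert its new paths. By Lemma~\ref{lem:routes}(ii), this alters at most $1+(\tau+1)+1$ wires at the next time. Therefore $\sum_w|\Delta_v(w)|\leq(\tau+3)^D$ always. The sum in~\eqref{eq:couple} is thus $O(L^{D+1}\delta)$, as claimed.

\emph{Step 2: integration by parts.}
Fix $i$, $p$ and $w$. Let $Y\in[0,1]$ be the conditional expectation of $y_t(w)$ given the Gaussians of the windows that start at $s$. It is a multilinear polynomial in the numbers $\varphi_v$ at time $s$, and $\partial Y/\partial\varphi_v$ is $3/4$ times the conditional expectation of $\Delta_v(w)$. In particular, $Y$ is a Lipschitz function of $G=G(J,i,p,w)$. Gaussian integration by parts gives $\EE(\partial Y/\partial G)=\EE(GY)\leq1$, that is,
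\[ \frac{3\delta}{40}\sum_{v:\,i(v)=i}\min\{a(v,w),2^{-p}\}^{1/2}\,\tilde q(v,w)\leq1 . \]
Define
\[ \lambda(i,p,w)=\sum_{\substack{v:\,i(v)=i\\ a(v,w)\geq2^{-p}}}q(v,w),\qquad e(i,w)=\sum_{v:\,i(v)=i}|\tilde q(v,w)-q(v,w)| . \]
Since $q\geq0$, we obtain
\begin{equation}\label{eq:stein}
\lambda(i,p,w)\leq14\cdot2^{p/2}/\delta+e(i,w).
\end{equation}

\emph{Step 3: the tagged path.}
Associate with the tagged path the triple $(i,p,w)$ in which $i=i(W_s)$, $w=W_t$, and $p\geq0$ is least with $a(W_s,W_t)\geq2^{-p}$. Then $p\leq\lceil DL\rceil$ and $2^p\leq2/a(W_s,W_t)$. A given triple occurs with $\QQ$-probability at most $2^{i+1}\lambda(i,p,w)/|\Pi_s|$, and there are $O(L)$ values of $i$ and of $p$.

By~\eqref{eq:couple} and $\sum_v2^{i(v)}\leq|\Pi_s|$, the triples with $\lambda\leq2e$ have total probability $O(L^{-2})$. Since $\sum_w\mu_s(w)=|\Pi_s|$, the triples with $2^i\lambda\leq\mu_s(w)/L^3$ have total probability $O(L^{-1})$. For any other triple, \eqref{eq:stein} gives
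\[ \mu_s(W_t)\leq L^32^i\lambda\leq28L^3\delta^{-1}\,2^{p/2}N_s(W_s). \]
As $u(J)-g(J)=\log(\mu_s(W_t)/N_s(W_s))$, it follows that
\[ 2(u(J)-g(J))\lesssim-\log a(W_s,W_t). \]
Given $\FF_s$, $W_s$ and $W_t$, the path $P_s$ is uniform among the live paths ending in $W_s$. By the definition of $a$, the conditional mean of $\kappa(P_t)/\kappa(P_s)$ is then at most $a(W_s,W_t)$. Since also $\kappa(P_t)\leq\kappa(P_s)$,
\[ 2\max\{0,u(J)-g(J)\}\lesssim\log\kappa(P_s)-\log\kappa(P_t). \]
If $I=[\sigma,\sigma']$, the right-hand sides add up over $J$ to $-\log\kappa(P_{\sigma'})$. By Lemma~\ref{lem:fix}(i), this is at most $h(I)+\log2=h(I)+o(1)$.\qed
\end{proof}

\subsection{Forgetting the Past}

Let $I=[r,t]$ be a window whose children have length $\ell$. Call a child $[s,s+\ell]$ \emph{absorbed} if $s>r$ and $u_t-u_s\geq13\ell$. In that case the final cluster is so much larger than the cluster at time $s$ that $W_t$ says almost nothing about what the tagged path met during the child.

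\begin{lemma}\label{lem:forget}
For every window $I$ of positive level, summing over its absorbed children $J$,
\[ \sum_Jh(J)\lesssim h(I)-g(I). \]
For $I=[0,D]$ we also have $h(I)-g(I)\lesssim D-u_D$.
\end{lemma}
\begin{proof}
Let $I=[r,t]$. For $s\in I$, the conditional probability of the path $P_t$ given $\FF_s$ and $W_t$ is $q_s(P_t)/\mu_s(W_t)$; write it as $K^{-B_s}$. Then $B_t=u_t$ and $B_r-B_t=h(I)-g(I)$. At most $K^D$ paths end in a wire, so $B_r\lesssim D$, which proves the second claim.

Fix a child $J=[s,s']$ of length $\ell$, and let $\nu$ be $\QQ$ conditioned on $\FF_s$ and $W_t$. For a path $\pi$ of length $t$, let $\Omega_\pi\in\FF_{s'}$ be the event that its prefix of length $s'$ is live. Given $\FF_{s'}$, the path $P_t$ can equal $\pi$ only if $\Omega_\pi$ holds. Summing over the paths of positive $\nu$-probability,
\[ \EE_\nu\frac{K^{B_{s'}-B_s}}{\nu(\Omega_{P_t})}\leq\EE_\nu\sum_\pi\mathbf 1_{\Omega_\pi}\frac{\nu(P_t=\pi)}{\nu(\Omega_\pi)}=1 . \]
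Here $\nu(\Omega_{P_t})$ means the function $\pi\mapsto\nu(\Omega_\pi)$ evaluated at $P_t$. Hence
\begin{equation}\label{eq:drop}
0\leq-\log\nu(\Omega_{P_t})\lesssim B_s-B_{s'}.
\end{equation}
It suffices to show that, with probability $1-o(1)$, either $J$ is not absorbed or $\nu(\Omega_{P_t})\leq3K^{-h(J)}$. The first claim then follows by adding~\eqref{eq:drop} over all children. We may assume $s>r$, so that Lemma~\ref{lem:local} applies to $J$.

By Lemma~\ref{lem:basic}, $\mu_s(W_t)\geq q_s(P_t)\geq K^{-D-1}$ with probability $1-o(1)$. Fix $\FF_s$ and a value $w$ of $W_t$ with $\mu_s(w)\geq K^{-D-1}$. By~\eqref{eq:spine}, the density of $\nu$ on $\FF_t$ with respect to $\PP(\cdot\mid\FF_s)$ is
\[ \frac{N_t(w)}{\theta^{t-s}\mu_s(w)}\leq K^{2D+2}. \]
Put $\omega_\pi=\max\{\PP(\Omega_\pi\mid\FF_s),K^{-\ell-1}\}$. Call a wire at time $s$ \emph{bad} if some path $\pi$ through it has $\nu(\Omega_\pi)>3\omega_\pi$.

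We claim that there are at most $K^{12\ell}$ bad wires. Otherwise, by Lemma~\ref{lem:local}, we can choose $R=K^{2\ell+3}$ of them at pairwise distance greater than $6$, each with a path $\pi$ that makes it bad. The wires of these paths at time $s'$ are at pairwise distance greater than $4$, so the events $\Omega_\pi$ are independent under $\PP(\cdot\mid\FF_s)$. Under that measure the sum $U=\sum\mathbf 1_{\Omega_\pi}/\omega_\pi$ has mean at most $R$, and its terms lie in $[0,K^{\ell+1}]$. By Hoeffding's inequality, $U\geq2R$ has probability at most $\exp(-2K)$. Therefore
\[ 3R<\EE_\nu U\leq2R+RK^{\ell+1}K^{2D+2}\exp(-2K), \]
which is false for large $K$.

Given $\FF_t$ and $W_t$, the wire $W_s$ equals $v$ with probability at most $N_s(v)/N_t(W_t)$. So the probability that $W_s$ is bad and $J$ is absorbed is at most $K^{12\ell}K^{-13\ell}=o(1)$. If $W_s$ is not bad, then
\[ \nu(\Omega_{P_t})\leq3\max\{\theta^\ell K^{-h(J)},K^{-\ell-1}\}. \]
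Since $h(J)\lesssim\ell$, this is at most $3K^{-h(J)}$ with probability $1-o(1)$.\qed
\end{proof}

\subsection{Choosing the Level}

\begin{lemma}\label{lem:third}
We have $u_D\lesssim(1+2\eps)D/3$.
\end{lemma}
\begin{proof}
The number of intervals depends only on $\eps$. So with probability $1-o(1)$ all the inequalities of Lemmas~\ref{lem:basic}--\ref{lem:forget} hold together, with errors $o(1)$. We fix such an outcome.

Let $I$ be a window of level between $1$ and $A$, and write $\rho(J)=u(J)/|J|$. Summing over the children $J$ of $I$, put
\[ \Lambda(I)=h(I)-\sum_Jh(J),\qquad V(I)=\sum_J|J|\big(\rho(J)-\rho(I)\big)^2 . \]
Then $\Lambda(I)\geq-o(1)$ and $V(I)=\sum_J|J|\rho(J)^2-|I|\rho(I)^2$.

Since $u_t$ is nondecreasing, the children other than the first that are not absorbed form a final run, over which $u$ grows by less than $13|I|/b$. Let $z$ be the total length of this run. Lemmas~\ref{lem:basic} and~\ref{lem:forget} give
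\[ g(I)\leq\Lambda(I)+|I|/b+z+o(1). \]
Suppose that both $u(I)$ and $z$ are at least $\gamma|I|$. Then $\rho(I)\geq\gamma$, while the average of $\rho$ over the run is at most $13/(\gamma b)\leq\gamma/2$. By convexity, $V(I)\geq z\gamma^2/4$. In every case, therefore, $\min\{u(I),z\}\leq\gamma|I|+4V(I)/\gamma^2$, and
\begin{equation}\label{eq:min}
\min\{u(I),g(I)\}\leq2\gamma|I|+\Lambda(I)+4V(I)/\gamma^2+o(1).
\end{equation}

Now let $I_0$ be an epoch. The sums of $\Lambda$ and of $V$ over its windows of levels $1,\ldots,A$ both telescope, and each is at most $|I_0|+o(1)$ by Lemma~\ref{lem:basic}. Since $(1+4/\gamma^2)/A\leq\gamma$, there is a level at which $\Lambda+4V/\gamma^2$ sums to at most $\gamma|I_0|+o(1)$. By~\eqref{eq:min}, $\min\{u,g\}$ sums to at most $3\gamma|I_0|+o(1)$ at that level. As $\max\{0,u-g\}=u-\min\{u,g\}$, Lemma~\ref{lem:tilt} yields
\[ h(I_0)\geq2u(I_0)-6\gamma|I_0|-o(1). \]

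Finally, apply Lemma~\ref{lem:forget} to $[0,D]$, whose children are the epochs. Over the epochs that are not absorbed, $u$ grows by at most $14D/b+o(1)\leq\gamma D+o(1)$. Since $u_0=0$,
\[ 2(u_D-\gamma D)-6\gamma D\leq D-u_D+o(1). \]
This is the claim, because $8\gamma=2\eps$.\qed
\end{proof}

\begin{lemma}\label{lem:step}
There is $K_0=K_0(\eps)$ such that, if $K\geq K_0$ and $m\geq K^{11D}$, then $C(X)$ contains a cube with the same centre as $X$ and dimension at least $mK^{-(1/3+\eps)D}$.
\end{lemma}
\begin{proof}
Let $M\leq m$ be the dimension of $X_D$, and put $\zeta=8K^{-(1/3+\eps)D}\geq8K^{-D}$. Apply~\eqref{eq:spine} with $f(\pi)=1/N_D(w)$, where $w$ is the last wire of $\pi$. By Lemma~\ref{lem:third} and $\theta^D=K^{-o(1)}$,
\[ \EE M=m\theta^D\,\EE_\QQ K^{-u_D}\geq\zeta m . \]
Hence $\PP(M\geq\zeta m/2)\geq\zeta/2$.

By Lemma~\ref{lem:fix}(ii), the centres at the ends of the epochs form a martingale. Each centre is a sum of one term in $[0,1]$ per wire. Given the start of an epoch of length $\ell=b^A$, only the at most $mK^\ell$ terms reachable from live wires are random. By Lemma~\ref{lem:local}, each is independent of all but $K^{7\ell}$ terms. So the centre of $X_D$ has variance at most $bmK^{8\ell}\leq mK^{8D}$. It differs from the centre of $X$ by more than $\zeta m/8$ with probability at most $64K^{8D}/(\zeta^2m)<\zeta/2$.

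Some outcome therefore has $M\geq\zeta m/2$ and a centre within $M/4$ of that of $X$. Fixing a free channel moves the centre by $1/2$, in the direction of our choice. We can thus restore the centre while keeping at least $M/2\geq\zeta m/4$ channels free.\qed
\end{proof}

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is a constant $c$ with the following property. Let $k\geq2$, let $C$ be a network of arity $k$ and depth $d$, and let $X$ be a cube of even dimension $m$. Then $C(X)$ contains a cube with the same centre as $X$ and dimension
\[ 2\left\lfloor m\,k^{-(1/3+\eps)d-c}\right\rfloor . \]
\end{theorem}
\begin{proof}
We may assume $\eps\leq1/2$. Let $\tau\geq1$ be least with $K=k^\tau\geq K_0$. Then $\tau\leq\tau_0=1+\log_2K_0$, and we take $c=12\tau_0D$. Put $z=mk^{-(1/3+\eps)d-c}$. If $z<1$, the image of any member of $X$ with $m/2$ free channels raised is a suitable cube of dimension $0$.

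Suppose $z\geq1$. Add layers of singletons to $C$ until its depth $d'\leq d+\tau_0D$ is a multiple of $\tau D$. Then
\[ mk^{-(1/3+\eps)d'}\geq zk^{11\tau_0D}\geq zK^{11D}. \]
So Lemma~\ref{lem:step} applies to each group of $\tau D$ layers in turn; the dimensions stay even because the centre stays an integer. The last cube has dimension at least $zK^{11D}\geq2z$. Fixing pairs of free channels to $0$ and $1$ reduces it to the required dimension.\qed
\end{proof}

\section{Implications for Optimal Depth}

We first return to the last layers of a sorting network.

\begin{corollary}\label{cor:end}
Let $\eps$ and $c$ be as in Theorem~\ref{thm:main}. If $C;C'$ is a sorting network of arity $k\geq2$ and $C'$ has depth $d$, then every cube in $\outputs(C)$ has dimension less than $k^{(1/3+\eps)d+c}+1$.
\end{corollary}
\begin{proof}
Otherwise $\outputs(C)$ contains a cube of even dimension at least $k^{(1/3+\eps)d+c}$. Its image under $C'$ contains a cube of dimension $2$, and hence two different sequences with the same number of $1$s. They cannot both be sorted.\qed
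\end{proof}

For even $n$ and $\alpha\geq0$, call a network an \emph{$\alpha$-halver} if, on every input with $n/2$ ones, at most $\alpha n$ ones end on the channels $1,\ldots,n/2$. This asks less than the usual definition~\cite{aks}, so our bound applies to that as well. A $0$-halver separates the two halves exactly.

\begin{theorem}\label{thm:depth}
For every $\eps>0$ there is a constant $c'$ such that the following hold for all $k\geq2$ and $n\geq2$.
\begin{enumerate}
\item[(i)] A sorting network of arity $k$ on $n$ channels has depth $d\geq(3-\eps)\log_kn-c'$. Equivalently, $k\geq n^{(3-\eps)/(d+c')}$.
\item[(ii)] If $n$ is even and $0\leq\alpha\leq1/2$, an $\alpha$-halver of arity $k$ on $n$ channels has depth
\[ d\geq(3-\eps)\log_k\frac1{\alpha+1/n}-c' . \]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $c$ be the constant of Theorem~\ref{thm:main} for $\eps/9$, and note that $1/(1/3+\eps/9)\geq3-\eps$. Part (i) follows from Corollary~\ref{cor:end} with an empty prefix, since $\log_k(n-1)\geq\log_kn-1$.

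For (ii), take $X=\{0,1\}^n$. The outputs contain a cube of centre $n/2$ and dimension $2M$, where $M=\lfloor nk^{-(1/3+\eps/9)d-c}\rfloor$. Raising any $M$ of its free channels gives an output with $n/2$ ones. One half of the channels contains at least $M$ free channels. So we can put $M$ ones in the first half or $M$ zeros in the second, and in both cases the first half has at least $M$ ones. Thus $M\leq\alpha n$, which gives $k^{-(1/3+\eps/9)d-c}<\alpha+1/n$.\qed
\end{proof}

The constant $c'$ is far too large to say anything about small networks, but cubes are useful there too. Let $T(n)$ be the optimal depth of a sorting network of arity $2$ on $n$ channels.

\begin{corollary}\label{cor:small}
For $n\geq3$ we have $T(n)\geq T(\lceil n/2\rceil)+2$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:two}, the last $T(n)-2$ layers of an optimal network sort a cube of dimension $\lceil n/2\rceil$. A comparator with a constant input acts as a fixed connection. Removing these comparators and untangling the channels~\cite[Exercise~5.3.4.16]{knuth} leaves a sorting network on $\lceil n/2\rceil$ channels of depth at most $T(n)-2$.\qed
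\end{proof}

We have not seen this recurrence stated before. From $T(2)=1$ it gives $T(3)\geq3$, $T(5)\geq5$ and $T(9)\geq7$; Parberry~\cite{parberry} established the last of these by computer search. From $T(13)=9$~\cite{bz} and $T(17)=10$~\cite{backagain} it gives $T(25)\geq11$ and $T(33)\geq12$.

\section{Conclusion}

We have shown that the last $d$ layers of a network of arity $k$ can sort only cubes of dimension at most $k^{(1/3+o(1))d}$, as $d\to\infty$. This raises the leading constant in the general depth lower bound from $2$ to $3$, and the same constant applies to exact and approximate halving.

We do not know whether $3$ is the right constant for large $k$; a wide gap to the upper bound in~\cite{chvatal} remains. The proof uses only the locality of a stage and the behaviour of routes in Lemma~\ref{lem:routes}, so it gains nothing from comparators being binary. It would be interesting to combine it with the argument of~\cite{kahale} for that case.

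\end{document}
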